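\documentclass[prl,twocolumn]{revtex4}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{The capacity of noiseless separable carriers is one ebit per qubit with feedback\\ and one half without}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two laboratories can become entangled by exchanging a carrier that is separable from them, and the gain is known to be at most the quantum discord of the carrier. We determine the optimal asymptotic rates of entanglement distribution. Local operations and classical communication are free, and the carriers are noiseless and of any finite dimension. We charge for their size $N$ in qubits, their relative entropy of discord $D$, and their relative entropy of entanglement $E$ with the laboratories, where $E\le D\le N$. With two-way classical communication the optimal rate is $D$ ebits. If all communication runs from sender to receiver, it is $\min\{D,(N+E)/2\}$. Large separable carriers thus distribute one ebit per qubit with feedback, as entangled carriers do, and half an ebit per qubit without. The protocols are explicit, although their local memories are exponential in the number of qubits per carrier. For every finite-dimensional degradable channel, requiring the inputs to be separable from the laboratories exactly halves the one-way capacity.
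\end{abstract}

\maketitle

\emph{Introduction.---}A transmitted qubit creates at most one ebit of entanglement, and a classical message creates none~\cite{LOCC}. Cubitt \emph{et al.}~\cite{CVDC} discovered a form of communication between these two. They showed that a qubit separable from both laboratories can leave them sharing an ebit with probability $1/3$. The effect extends to Gaussian states~\cite{MK} and has been observed in three experiments~\cite{EXP1,EXP2,EXP3}.

Chuan \emph{et al.}~\cite{CHUAN} and, independently, Streltsov \emph{et al.}~\cite{SKB} proved that the entanglement gained by sending any carrier is bounded by its discord with the laboratories. Reference~\cite{CHUAN} also showed that a separable carrier of dimension $d$ yields at most $(1-d_{\rm tot}^{-2})\log d$, where $d_{\rm tot}$ is the dimension of the whole system. This is barely below the $\log d$ ebits of an entangled carrier, whereas the known protocols are far below it. The extension of Ref.~\cite{CVDC} to dimension $d$ succeeds with probability $1/(2d-1)$~\cite{KMB}, so its yield tends to zero. Other work has studied which states are useful~\cite{PL,KAY,LIMITS}, noisy channels and other entanglement measures~\cite{SADL,ZUPPARDO}; see Ref.~\cite{REVIEW} for a review. We know of no earlier protocol with separable carriers that exceeds $1/3$ ebit per qubit.

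This leaves two questions. {\it At what rate can separable carriers distribute entanglement? Is their discord the only limit on that rate, or does the entanglement of a carrier also count?}

We answer both for noiseless carriers of unrestricted dimension, with free local resources. If the receiver may send classical messages back, discord is the only asymptotic limit, and separable carriers reach one ebit per qubit. If he may not, there is exactly one further limit, the average of the carriers' size and entanglement. Separable carriers then reach half an ebit per qubit. The same factor of one half holds for all finite-dimensional degradable channels. We also show that large carriers are necessary for the full rate.

\emph{Definitions.---}All systems are finite dimensional and logarithms are to base two. We write $S(X)$ for the entropy of $X$, $S(\rho\|\sigma)$ for relative entropy, $\cI_{X:Y}$ for mutual information and $\cI_{X:Y|Z}$ for its conditional version. Our measures are those of Ref.~\cite{CHUAN}. The relative entropy of entanglement $\cE_{X:Y}(\rho)$ is the minimum of $S(\rho\|\sigma)$ over separable $\sigma$. It does not increase, even on average, under local operations and classical communication (LOCC)~\cite{VP}. The relative entropy of discord $\cD_{X|Y}(\rho)$ is the minimum of $S(\rho\|\Pi_Y(\rho))$ over dephasings $\Pi_Y$ in an orthonormal basis of $Y$~\cite{DEFICIT,MODI}. One has $\cE_{X:Y}\le\cD_{X|Y}\le\log d_Y$~\cite{CHUAN} and~\cite{PVP}
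\begin{equation}
\label{EQ:PVP}
\cE_{X:Y}\ge\max\{S(X),S(Y)\}-S(XY).
\end{equation}
The maximally entangled state of Schmidt rank $K$ is $\ket{\Phi_K}$.

\emph{Entanglement distribution.---}A \emph{protocol} starts from any state that is separable between the laboratories of Alice and Bob, and has finitely many steps. Each step is a local channel, a classical message, or the transmission of a carrier whose dimension is fixed in advance. Local channels may discard systems. One carrier travels at a time, and systems sent together count as one carrier. A protocol is \emph{one-way} if all messages and carriers go from Alice to Bob. A \emph{two-way} protocol has no such restriction. It yields $\log K$ ebits with error $\epsilon$ if the final state satisfies $\bra{\Phi_K}\rho\ket{\Phi_K}\ge1-\epsilon$.

Let $\beta_t$ be the state at the $t$th transmission. It describes the carrier $C$, of dimension $d_t$, and the entire contents $A$ and $B$ of the laboratories, including all classical records that have not been erased. The carrier is \emph{separable} if $\beta_t$ is exactly separable across $AB:C$. For $0\le E\le D\le N$, consider sequences of protocols, indexed by $m$, that obey
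\begin{equation}
\label{EQ:BUDGET}
\begin{gathered}
\sum_t\log d_t\le mN,\qquad \sum_t\cD_{AB|C}(\beta_t)\le mD,\\
\sum_t\cE_{AB:C}(\beta_t)\le mE.
\end{gathered}
\end{equation}
A rate $R$ is achievable if such a sequence yields $mR-o(m)$ ebits with vanishing error. Let $R_\leftrightarrow$ and $R_\to$ be the suprema of the rates achievable by two-way and by one-way protocols. Our main result, proved in the Appendix like all the others, is the following.

\begin{theorem}
\label{TH:MAIN}
For noiseless carriers and all $0\le E\le D\le N$,
\begin{equation}
R_\leftrightarrow=D,\qquad R_\to=\min\Big\{D,\frac{N+E}{2}\Big\}.
\end{equation}
In particular, separable carriers with unrestricted discord ($E=0$, $D=N$) give $R_\leftrightarrow=N$ and $R_\to=N/2$.
\end{theorem}

The upper bound $D$ follows from the inequality of Refs.~\cite{CHUAN,SKB}, valid for every tripartite state,
\begin{equation}
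\label{EQ:CHUAN}
|\cE_{A:BC}-\cE_{AC:B}|\le\cD_{AB|C}.
\end{equation}
Our contributions are the two protocols that attain the rates and the upper bound $(N+E)/2$.

Each protocol uses one carrier, in a state $\beta$ that is separable across both $AC:B$ and $AB:C$. We call such a state \emph{admissible}. As in Ref.~\cite{CVDC}, the parties can prepare it from shared randomness, which they then erase. The carrier may be uncorrelated at first: Alice can hold its state in a memory and swap it into $C$ just before sending.

Both constructions are mixtures of vectors
\begin{equation}
\label{EQ:LINE}
\ket{\ell}=\frac1{\sqrt k}\sum_{c\in J}\ket{a_c}_A\ket{J\setminus c}_B\ket{c}_C,
\end{equation}
together with noise that Bob can detect. Here $J$ is a random set of $k$ basis labels of the carrier. Bob holds this set with one element missing, and the carrier holds the missing element. If $J$ is a sparse random subset of a larger set, these two registers are nearly separable. We choose Alice's label $a_c$ so that it depends only on Bob's register in one decomposition of the mixture, and only on the carrier in another.

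\emph{Full rate with feedback.---}Let the carrier have $2v-k$ basis states. Choose disjoint sets $J$ and $L$ of these uniformly at random, with sizes $k$ and $v-k$, and give Alice the set
\begin{equation}
\label{EQ:LABEL1}
a_c=(L\cup J)\setminus c.
\end{equation}
Given $L$, this is a function of $J\setminus c$. Given $L\cup J$, it is a function of $c$. When the carrier arrives, Bob measures $J$ and announces it. Alice can then measure $L$ without learning $c$, which leaves a maximally entangled state.

\begin{theorem}
\label{TH:TWO}
For $2\le K\le d$ there is an admissible state $\beta$ with a carrier of dimension $d$ and the following property. After $C$ is sent, local operations and one classical message from Bob produce $\ket{\Phi_K}$ exactly, with heralded success probability $p\ge1-4(K-1)/d$. Moreover,
\begin{equation}
\label{EQ:TIGHT}
\cE_{A:BC}(\beta)=\cD_{AB|C}(\beta)=p\log K.
\end{equation}
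\end{theorem}

A separable carrier of $n+s+2$ qubits therefore delivers $n$ perfect ebits with probability at least $1-2^{-s}$. At fixed failure probability, separability costs a constant number of qubits, however many ebits are distributed.

\emph{Half rate without feedback.---}Without a reply, Alice cannot identify $L$. We therefore arrange for Bob to learn all the labels $a_c$ himself. The tool is polynomial interpolation, as in Shamir's secret sharing~\cite{SHAMIR}.

Label the basis of the carrier by points $c=(x,z)$ of the plane $\mathbb F_q^2$ over a finite field. Let $J$ be a uniformly random set of $k$ points with distinct abscissas. Through $J$ pass a unique polynomial $P$ of degree less than $k$ and a unique monic polynomial $\hat P$ of degree $k$. They satisfy
\begin{equation}
\label{EQ:POLY}
\hat P(\xi)=P(\xi)+\prod_{(x,z)\in J}(\xi-x).
\end{equation}
Let $P_{k-1}$ and $\hat P_{k-1}$ be their coefficients of $\xi^{k-1}$. For $c=(x,z)\in J$, give Alice the field element
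\begin{equation}
\label{EQ:LABEL2}
a_c=\hat P_{k-1}+x=P_{k-1}-\sum_{(x',z')\in J\setminus c}x'.
\end{equation}
The two expressions agree by Eq.~\eqref{EQ:POLY}. Given $P$, the label depends only on $J\setminus c$. Given $\hat P$, it depends only on $c$. Bob finds both polynomials once he knows $J$.

\begin{theorem}
\label{TH:ONE}
Let $2\le K\le k\le q$ be powers of two. There is an admissible state $\beta$ with a carrier of dimension $q^2$, discord $\cD_{AB|C}(\beta)\le\log k$, and the following property. After $C$ is sent, local operations and one classical message from Alice yield $\log K$ ebits with error at most $2k/q+K/k$.
\end{theorem}

With $K=2^n$, $k=2^{n+s+1}$ and $q=2^{n+2s+3}$, a separable carrier of $2n+4s+6$ qubits gives $n$ ebits with error $2^{-s}$. By teleportation, it also transmits $n$ unknown qubits without feedback.

\emph{A second bound on entanglement distribution.---}The coordinate $z$ doubles the size of the carrier. No one-way protocol avoids this cost, even if it uses many rounds and reuses the entanglement gained earlier.

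\begin{theorem}
\label{TH:CONV}
Every one-way protocol that yields $\log K$ ebits with error $\epsilon$ satisfies
\begin{align}
(1-2\epsilon)\log K-1&\le\frac12\sum_t\cI_{AB:C}(\beta_t)\nonumber\\
&\le\frac12\sum_t\big[\log d_t+\cE_{AB:C}(\beta_t)\big].
\end{align}
\end{theorem}

Half of a Bell pair has mutual information two with the laboratories, while a separable qubit has at most one. This explains the factor of one half. Theorem~\ref{TH:TWO} shows that a single classical reply can violate the bound by a factor approaching two.

\emph{Carriers of fixed dimension.---}The next bound does not depend on the size of the laboratories.

\begin{theorem}
\label{TH:DIM}
Every two-way protocol with separable carriers that yields $\log K$ ebits with error $\epsilon$ satisfies
\begin{equation}
\label{EQ:DIM}
(1-\epsilon)K\le\prod_t\frac{d_t+1}{2}.
\end{equation}
The supremum $G(d)$ of $\cE_{A:BC}$ over admissible states with a carrier of dimension $d\ge2$ obeys
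\begin{equation}
\label{EQ:G}
\log d-\log\log d-4\le G(d)\le\log\frac{d+1}{2}.
\end{equation}
\end{theorem}

Separable qubits sent one at a time thus give at most $\log(3/2)<0.585$ ebits each, and the full rate requires growing carriers. Example~2 in the Appendix attains the upper bound in Eq.~\eqref{EQ:G} for $d=3$.

\emph{Noisy channels.---}Now let each carrier be the input to a block of parallel uses of a channel $\cN$, and require it to be separable from the laboratories when it enters. Let $Q^{\rm sep}_\leftrightarrow(\cN)$ and $Q^{\rm sep}_\to(\cN)$ be the optimal two-way and one-way rates in ebits per use. Let $Q(\cN)$ be the ordinary quantum capacity. Recall that a channel is degradable if its complementary channel can be obtained by processing its output~\cite{DS}.

\begin{theorem}
\label{TH:NOISE}
Every finite-dimensional channel satisfies $Q^{\rm sep}_\leftrightarrow(\cN)\ge Q(\cN)$ and $Q^{\rm sep}_\to(\cN)\ge Q(\cN)/2$. If $\cN$ is degradable, then $Q^{\rm sep}_\to(\cN)=Q(\cN)/2$.
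\end{theorem}

For instance, the qubit channel with erasure probability $\lambda\le1/2$ is degradable and has $Q=1-2\lambda$~\cite{BDS}. Hence $Q^{\rm sep}_\to=1/2-\lambda$.

\emph{Conclusions.---}For noiseless carriers, Theorem~\ref{TH:MAIN} gives discord and entanglement separate operational roles. Discord sets the rate when classical feedback is available, and the bound of Refs.~\cite{CHUAN,SKB} can then be attained at any ratio of discord to size. Entanglement of the carrier raises the asymptotic rate only in the absence of feedback.

Several questions remain open. Our laboratories need a number of qubits exponential in that of the carrier, and we do not know whether this is necessary. We have not closed the $\log\log d$ gap in Eq.~\eqref{EQ:G}, nor found the exact rate for single-qubit carriers, which lies between $1/3$ and $\log(3/2)$. For general noisy channels, Theorem~\ref{TH:NOISE} gives only lower bounds.

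\section{Appendix}

We first prove the protocols correct, then establish the upper bounds and deduce Theorem~\ref{TH:MAIN}. Two examples follow.

\subsection{Theorems}

Both protocols rest on one Lemma. It uses averaging over phases and the addition of diagonal noise, techniques taken from Refs.~\cite{CVDC,KMB}. The random subsets are what make the noise small. Below, $C$ has an orthonormal basis labelled by a finite alphabet, $B$ has one labelled by the subsets $T$ of that alphabet of size $k-1$, and $A$ has one labelled by the possible values of $a_c$.

\begin{lemma}
\label{LEM:SEP}
Let $2\le k\le v$. Let $J$ be a random $k$-element subset of the alphabet, with random labels $(a_c)_{c\in J}$, and let $\gamma$ be the average of $\proj\ell$ for the vectors \eqref{EQ:LINE}. Suppose that there are finite random variables $y$ and $y'$ with the following properties.

(a) Given $y$, the set $J$ is uniform among the $k$-element subsets of a set $V_y$ of size $v$, and $a_c=f_y(J\setminus c)$ for some function $f_y$.

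(b) Given $y'$, the set $J$ is uniform among the $k$-element subsets of a set $V'_{y'}$ of size $v$, and $a_c=g_{y'}(c)$ for some function $g_{y'}$.

Then there is a mixture $\nu$ of basis states $\ket a\ket T\ket c$ with $c\in T$ such that
\begin{equation}
\label{EQ:BETA}
\beta=p\gamma+(1-p)\nu,\qquad p=\frac{v-k+1}{v+k-1},
\end{equation}
is admissible and $\cD_{AB|C}(\beta)\le p\log k$.
\end{lemma}

\begin{proof}
Fix $y$. Take independent uniform phases $\theta_c$ on the unit circle, put $\theta_T=\prod_{c\in T}\theta_c$, and consider the product vector
\begin{equation}
\label{EQ:PROD}
\Big(\sum_{T\subset V_y}\theta_T\ket{f_y(T)}_A\ket T_B\Big)\otimes\Big(\sum_{c\in V_y}\theta_c\ket c_C\Big),
\end{equation}
where $|T|=k-1$. Average the corresponding rank-one operator over the phases. The term connecting $(T,c)$ with $(T',c')$ survives exactly when $T+c=T'+c'$ as multisets.

If $c\notin T$, this multiset is a $k$-element set $J$, and the terms belonging to $J$ add up to $k\proj\ell$. If $c\in T$, then $c$ is the unique repeated element. The multiset then determines $(T,c)$, so only the diagonal term survives. The average is therefore
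\begin{equation}
k\binom vk\gamma_y+(k-1)\binom v{k-1}\nu_y.
\end{equation}
Here $\gamma_y$ is the average of $\proj\ell$ given $y$, and $\nu_y$ is a mixture of basis states with $c\in T$. Now use $k\binom vk=(v-k+1)\binom v{k-1}$ and average over $y$. This shows that $\gamma+\eta\nu_1$ is separable across $AB:C$, where $\nu_1$ is the average of $\nu_y$ and $\eta=(k-1)/(v-k+1)$.

Next fix $y'$ and replace Eq.~\eqref{EQ:PROD} by
\[
\Big(\sum_{T\subset V'_{y'}}\theta_T\ket T_B\Big)\otimes\Big(\sum_{c\in V'_{y'}}\theta_c\ket{g_{y'}(c)}_A\ket c_C\Big).
\]
The same computation shows that $\gamma+\eta\nu_2$ is separable across $AC:B$, for another mixture $\nu_2$ of basis states with $c\in T$. Both $\nu_1$ and $\nu_2$ are fully separable. Hence $\beta=(\gamma+\eta\nu_1+\eta\nu_2)/(1+2\eta)$ is admissible, and it has the form \eqref{EQ:BETA}.

Finally, let $\Pi_C$ dephase $C$ in the given basis. It fixes $\nu$, and $S(\proj\ell\,\|\,\Pi_C(\proj\ell))=\log k$. Joint convexity of relative entropy gives $S(\beta\|\Pi_C(\beta))\le p\log k$.
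\end{proof}

Bob begins both decodings in the same way. The subspaces $\mathrm{span}\{\ket{J\setminus c}\ket c:c\in J\}$ of $BC$ are orthogonal for different $J$, and are orthogonal to every $\ket T\ket c$ with $c\in T$. He measures which of them, if any, contains his systems. With probability $1-p$ he detects $\nu$. Otherwise he learns $J$ without disturbing $\ket\ell$.

\begin{proof}[Proof of Theorem~\ref{TH:TWO}]
Put $k=K$ and $v=\lfloor(d+K)/2\rfloor\ge K$. Use $2v-K\le d$ basis states of the carrier and the labels \eqref{EQ:LABEL1}. Condition (a) of Lemma~\ref{LEM:SEP} holds with $y=L$, with $V_y$ the complement of $L$, and with $f_y(T)=L\cup T$. Condition (b) holds with $y'=V'_{y'}=L\cup J$ and $g_{y'}(c)=y'\setminus c$. Both sets have $v$ elements. We obtain an admissible state with
\[
1-p=\frac{2(K-1)}{v+K-1}\le\frac{4(K-1)}d.
\]

Bob announces either failure or $J$. In the second case Alice measures the part of her set that lies outside $J$. This part equals $L$ in every term of $\ket\ell$, so the state is undisturbed. The parties now share
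\[
\frac1{\sqrt K}\sum_{c\in J}\ket{L\cup(J\setminus c)}_A\ket{J\setminus c}_B\ket c_C.
\]
Alice knows $L$ and $J$, and Bob knows $J$. Each maps the local vector belonging to $c$ to the position of $c$ in $J$, which gives $\ket{\Phi_K}$.

Monotonicity under LOCC gives $\cE_{A:BC}(\beta)\ge p\log K$. Equation~\eqref{EQ:CHUAN} and Lemma~\ref{LEM:SEP} give $\cE_{A:BC}(\beta)\le\cD_{AB|C}(\beta)\le p\log K$. This proves Eq.~\eqref{EQ:TIGHT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH:ONE}]
Let $X$ be the set of abscissas of $J$. By interpolation, $J\mapsto(X,P)$ is a bijection onto the pairs consisting of a $k$-element subset of $\mathbb F_q$ and a polynomial of degree less than $k$. Likewise, $J\mapsto(X,\hat P)$ is a bijection onto the pairs with a monic polynomial of degree $k$. Given either polynomial, $J$ is therefore a uniform $k$-element subset of its graph. By Eq.~\eqref{EQ:LABEL2}, Lemma~\ref{LEM:SEP} applies with $y=P$, $y'=\hat P$ and $v=q$. We obtain an admissible state with discord at most $\log k$ and $1-p\le2k/q$.

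If Bob finds $J$, he computes $\hat P$ and the distinct labels $a_c$. After relabelling his basis, the shared state is
\[
\frac1{\sqrt k}\sum_{a\in\Delta}\ket a\ket a,\qquad\Delta=\hat P_{k-1}+X.
\]
The set $\Delta$ is known to Bob. It is a uniform $k$-element subset of $\mathbb F_q$, because $X$ is uniform and independent of $\hat P$.

Fix in advance a bijection $a\leftrightarrow(j,l)$ between $\mathbb F_q$ and $\{1,\dots,K\}\times\mathbb Z_{q/K}$. Whatever Bob's outcome, Alice measures $l$ in the Fourier basis and sends him her result $w$. If Bob found $J$, the state becomes
\[
\frac1{\sqrt k}\sum_{(j,l)\in\Delta}e^{-2\pi iwlK/q}\ket j\ket{j,l}
=\sum_j\sqrt{\frac{k_j}k}\,\ket j\ket{\chi_j}.
\]
Here $k_j$ counts the elements of $\Delta$ with first component $j$. The vectors $\ket{\chi_j}$ with $k_j>0$ are orthonormal and known to Bob, who maps them to $\ket j$.

With $r_j=Kk_j/k$, the overlap with $\ket{\Phi_K}$ is $h=K^{-1}\sum_j\sqrt{r_j}$. Since $\sum_jr_j=K$,
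\begin{align*}
1-h^2\le2(1-h)&=\frac1K\sum_j(1-\sqrt{r_j})^2\\
&\le\frac1K\sum_j(1-r_j)^2.
\end{align*}
Each $k_j$ is hypergeometric, with mean $k/K$ and variance at most $k/K$. The mean of $(1-r_j)^2$ is thus at most $K/k$. If Bob detects $\nu$, he outputs a fixed state. The total error is at most $2k/q+K/k$.
\end{proof}

For the one-way upper bounds, let $\Omega$ purify $\rho_{AB}$ and define
\begin{equation}
\label{EQ:W}
\cW_{A:B}(\rho)=\frac12\sup_{\Lambda}\big[\cI_{U:BF}-\cI_{U:\Omega F}\big],
\end{equation}
where $\Lambda$ ranges over channels from $A$ to arbitrary finite-dimensional systems $UF$. The value does not depend on the purification. It is finite, since the bracket is at most $\cI_{U:B|F}\le2\log d_B$. This is the version for states of the symmetric side channel formula of Smith, Smolin and Winter~\cite{SSW}. Moving a channel's environment into $F$, as we do below, is a step from their additivity proof.

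\begin{lemma}
\label{LEM:W}
(i) $\cW_{A:B}\ge S(B)-S(AB)$.

(ii) $\cW_{A:B}\le0$ for separable states.

(iii) $\cW$ does not increase under local channels.

(iv) Let Alice send $C$ to Bob through a degradable channel with output $C'$ and environment $\hat C$. Then
\begin{equation}
\label{EQ:GAIN}
\cW_{A:BC'}-\cW_{AC:B}\le\tfrac12\big[\cI_{AB:C'}-\cI_{AB:\hat C}\big].
\end{equation}
If $C$ is separable from $AB$, the right-hand side is at most $\frac12[S(C')-S(\hat C)]$.
\end{lemma}

\begin{proof}
(i) Take $U=A$ and $F$ trivial.

(ii) A separable state has a purification $\sum_i\sqrt{p_i}\ket{\phi_i}_A\ket{\psi_i}_B\ket i_\Omega$. Measuring $\Omega$ and preparing $\ket{\psi_i}$ produces a system whose joint state with $A$ is $\rho_{AB}$. Data processing gives $\cI_{U:BF}\le\cI_{U:\Omega F}$.

(iii) The environment of a local channel joins $\Omega$, which cannot decrease $\cI_{U:\Omega F}$. A channel of Alice's can then be absorbed into $\Lambda$, and a channel of Bob's cannot increase $\cI_{U:BF}$.

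(iv) Let $\Omega$ purify the state of $ABC$, so that $\Omega\hat C$ purifies that of $ABC'$. Fix $\Lambda:A\to UF$. One candidate in the definition of $\cW_{AC:B}$ applies $\Lambda$ to $A$ and the complementary channel to $C$, and uses $F\hat C$ in place of $F$. Hence
\[
\cI_{U:BF\hat C}-\cI_{U:\Omega F\hat C}\le2\cW_{AC:B}.
\]
The bracket in the definition of $\cW_{A:BC'}$ is $\cI_{U:BFC'}-\cI_{U:\Omega F\hat C}$. It therefore suffices to bound $\cI_{U:BFC'}-\cI_{U:BF\hat C}$.

By degradability, there is an isometry $C'\to\tilde CH$ such that $\tilde C$ and $\hat C$ have the same joint state with $AB$. The chain rule, strong subadditivity and data processing give
\begin{align*}
\cI_{U:BFC'}-\cI_{U:BF\hat C}&=\cI_{U:H|BF\tilde C}\le\cI_{UBF:H|\tilde C}\\
&\le\cI_{AB:H|\tilde C}=\cI_{AB:C'}-\cI_{AB:\hat C}.
\end{align*}
Taking the supremum over $\Lambda$ proves Eq.~\eqref{EQ:GAIN}.

If $C$ is separable, write the input as $\sum_ip_i\,\rho^i_{AB}\otimes\proj{\psi_i}_C$. Then $AB$ can be prepared from a classical register $Z$ holding $i$, so
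\[
\cI_{AB:H|\tilde C}\le\cI_{Z:H|\tilde C}=\cI_{Z:C'}-\cI_{Z:\hat C}=S(C')-S(\hat C).
\]
The last equality holds because the output and the environment have equal entropies for each pure input $\ket{\psi_i}$.
\end{proof}

A classical message is sent through the completely dephasing channel, which is its own complement. By Eq.~\eqref{EQ:GAIN}, classical messages from Alice do not increase $\cW$.

We also need the standard estimate that, for a state on $\mathbb C^K\otimes\mathbb C^K$ with $\bra{\Phi_K}\rho\ket{\Phi_K}\ge1-\epsilon$,
\begin{equation}
\label{EQ:FANO}
S(B)-S(AB)\ge(1-2\epsilon)\log K-1.
\end{equation}
To see this, average $\rho$ over the local unitaries $u\otimes\bar u$. The fidelity is unchanged, and the left-hand side does not increase because it is convex. The averaged state has $S(B)=\log K$ and $S(AB)\le1+2\epsilon\log K$.

\begin{proof}[Proof of Theorem~\ref{TH:CONV}]
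By Lemma~\ref{LEM:W}, $\cW$ starts at most at zero and can increase only when a carrier is sent. For the identity channel $\hat C$ is trivial, so the increase is at most $\frac12\cI_{AB:C}(\beta_t)$. Part (i) and Eq.~\eqref{EQ:FANO} give the first inequality. The second follows from $\cI_{AB:C}=S(C)+S(AB)-S(ABC)$ and Eq.~\eqref{EQ:PVP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH:MAIN}]
By Eq.~\eqref{EQ:CHUAN} and monotonicity under LOCC, the final entanglement of a protocol obeying Eq.~\eqref{EQ:BUDGET} is at most $mD$. Equations~\eqref{EQ:PVP} and \eqref{EQ:FANO} then give $R_\to\le R_\leftrightarrow\le D$. Theorem~\ref{TH:CONV} gives $R_\to\le(N+E)/2$.

To attain the rates, Alice sends one separable carrier and then $\lfloor mE\rfloor$ halves of Bell pairs. Each half costs at most one unit of each budget. The separable carrier may therefore use $m(N-E)$ qubits and discord $m(D-E)$. Put $s=\lceil\sqrt m\,\rceil$. If the number $n$ defined below is not positive, we omit this carrier.

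In the two-way case, apply Theorem~\ref{TH:TWO} with $n=\lfloor m(D-E)\rfloor-s-2$, $K=2^n$ and $d=2^{n+s+2}$. Size and discord are both at most $m(D-E)\le m(N-E)$, and the error is at most $2^{-s}$. The total rate is $E+(D-E)=D$.

In the one-way case, put $\mu=\min\{D-E,(N-E)/2\}$ and $n=\lfloor m\mu\rfloor-2s-3$. Apply Theorem~\ref{TH:ONE} with $K=2^n$, $k=2^{n+s+1}$ and $q=2^{n+2s+3}$. The size is at most $2m\mu$, the discord at most $m\mu$, and the error at most $2^{-s}$. The total rate is $E+\mu=\min\{D,(N+E)/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH:DIM}]
Let $\lambda(\rho)$ be the least $\lambda$ such that $\rho\le\lambda\sigma$ for a state $\sigma$ that is separable between the laboratories. Its logarithm is the max-relative entropy of entanglement~\cite{DATTA}, which was used to bound two-way protocols in Ref.~\cite{CMH}. It starts at $\lambda=1$ and does not increase under LOCC.

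Consider the measure-and-prepare channel
\[
\cM(\tau)=d\int\!{\rm d}\phi\,\bra\phi\tau\ket\phi\,\proj\phi=\frac{\tau+\Tr(\tau)\openone}{d+1},
\]
where the integral is over uniformly distributed unit vectors in $\mathbb C^d$. For $\tau\ge0$ we have $\tau\le\Tr(\tau)\openone$, so $\tau\le\frac{d+1}2\cM(\tau)$. Apply this to each term of a separable decomposition of $\beta$ across $AB:C$. If $\beta\le\lambda\sigma$, we get
\[
\beta\le\frac{d+1}2\,\cM_C(\beta)\le\frac{d+1}2\,\lambda\,\cM_C(\sigma).
\]
If $\sigma$ is separable across $AC:B$ or across $A:BC$, then $\cM_C(\sigma)$ is fully separable. A separable carrier sent in either direction thus multiplies $\lambda$ by at most $(d+1)/2$. Every separable state has fidelity at most $1/K$ with $\ket{\Phi_K}$, and Eq.~\eqref{EQ:DIM} follows.

Since $\rho\le\lambda\sigma$ implies $S(\rho\|\sigma)\le\log\lambda$, we also obtain the upper bound in Eq.~\eqref{EQ:G}. For the lower bound, take $K=\lceil d/\log d\rceil$ in Theorem~\ref{TH:TWO}. Then $2\le K\le d$ and $1-p\le4/\log d$, so $p\log K\ge\log K-4$.
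\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH:NOISE}]
For $0<R<Q(\cN)$, there are encodings and decodings with which $\cN^{\otimes m}$ simulates the identity on $\lfloor mR\rfloor$ qubits with vanishing error in diamond norm~\cite{KW}. Use them to send the carrier of Theorem~\ref{TH:TWO} or~\ref{TH:ONE}, with $s=\lceil\sqrt m\,\rceil$ as above. The encoding acts on $C$ alone and so preserves separability. This gives the rates $R$ and $R/2$.

Now let $\cN$ be degradable. Then so is $\cN^{\otimes b}$ for every block length $b$. By the coding theorem~\cite{DEVETAK}, every input to this block has $S(C')-S(\hat C)\le bQ(\cN)$. Lemma~\ref{LEM:W} shows that a separable carrier sent through the block increases $\cW$ by at most $bQ(\cN)/2$. After $m$ uses in total, Eq.~\eqref{EQ:FANO} gives $(1-2\epsilon)\log K-1\le mQ(\cN)/2$.
\end{proof}

\section{Examples}

\begin{example}
Small carriers in Theorem~\ref{TH:TWO}.
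\end{example}
For $d=K$ the set $L$ is empty, $\gamma$ is a Greenberger-Horne-Zeilinger state, and $p=1/(2d-1)$. Up to relabelling, this is the state of Ref.~\cite{KMB}, and for $d=2$ it is that of Ref.~\cite{CVDC}. The improvement comes from taking $K<d$. For $K=2$ and even $d$ we have $p=d/(d+4)$, so a carrier of four qubits delivers an ebit with probability $4/5$. For $d=128$ and $K=16$ we have $p=19/29$. Seven qubits then yield $2.62$ ebits on average, which already exceeds $1/3$ per qubit.

\begin{example}
An optimal qutrit carrier.
\end{example}
The following state is modelled on Smolin's four-party state~\cite{SMOLIN}, with qutrits and with one party projected out. Let $\psi(0)=0$ and $\psi(1)=-\psi(2)=1/\sqrt2$. With arithmetic modulo three, let $\beta$ be the uniform mixture of the nine vectors
\[
\ket{\ell_{s,t}}=\sum_a\psi(a+s+t)\ket a_A\ket{a+s}_B\ket{a+t}_C.
\]
With $\omega=e^{2\pi i/3}$, their Fourier transforms in $t$ are
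\[
\sum_t\omega^{jt}\ket{\ell_{s,t}}=\sum_a\omega^{-ja}\ket{a,a+s}\otimes\sum_c\omega^{jc}\psi(c+s)\ket c.
\]
Hence $\beta$ is separable across $AB:C$. It is symmetric in $B$ and $C$, and so it is admissible.

Bob applies $\ket{b,c}\mapsto\ket{b+c,b-c}$ and discards the second register, which holds $s-t$. With $u=s+t$, the vector $\ket{\ell_{s,t}}$ becomes $(\ket{1-u,2-u}-\ket{2-u,1-u})/\sqrt2$. The shared state is thus supported on the antisymmetric subspace, where separable states have weight at most $1/2$. By data processing, $\cE_{A:BC}(\beta)\ge1$. Together with Eq.~\eqref{EQ:G}, this gives $G(3)=1$.

\end{document}
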